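# A Self-Calibrating Multi-Agent Method for Smooth Nonconvex Optimization on Randomly Partitioned Data: Near-Optimal Rounds in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** When losses on $\mathbb R^d$ are divided at random among agents, $m$ to each, every agent holds a statistical model of the objective and can take many steps between communications. Concentration at a fixed point suggests that this saves a factor $\sqrt m$ in rounds. However, the iterates come to depend on the division, and the usual remedy, uniform concentration, leaves only $\sqrt{m/d}$. In this paper, we propose a calibrated variance reduction method, called CalVR, which corrects the weights of a local sample whenever a secant equation is found to be violated. For individually $L$-smooth, possibly nonconvex losses with initial gap $\Delta$, it finds an $\varepsilon$-stationary point with high probability in $\tilde O\big(1+(1/\sqrt m+d/m)L\Delta/\varepsilon^2\big)$ rounds, with $O(d)$ numbers per message. No similarity or Hessian assumption is made. We further prove that, with at least two agents and polynomially many value and gradient queries per round, every method needs $\Omega\big(L\Delta/(\varepsilon^2\sqrt m)\big)$ rounds once $d$ exceeds a polylogarithmic threshold. This determines the round complexity, up to logarithmic factors, in all dimensions between that threshold and $\sqrt m$.

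**INDEX TERMS** Distributed optimization, variance reduction, random partition, secant equation, communication complexity.

## I. INTRODUCTION

In distributed learning, a dataset is divided among $K$ agents, and the expensive operation is to hear from all of them. Variance reduced methods therefore alternate between a first stage, which computes a full gradient, and a second stage of cheap steps. Wu, Wang and Shi [1] proposed Flex-SADMM, which combines this structure with ADMM and local secant updates, and only asks each agent to be active once every $T$ iterations. They state an $O(1/S)$ rate for nonconvex problems, where $S$ counts the full gradients. That bound makes no use of how the data were divided. We ask how many exchanges with all agents are really needed when the division is random.

Throughout, $m$ is the local sample size and
$$\Gamma=L\Delta/\varepsilon^2$$
is the order of the number of rounds used by gradient descent.

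For convex problems, random division has been studied extensively. [2] exploits the similarity of local Hessians. [3] proves lower bounds in terms of this similarity and points out that they do not cover random partitions. [4] analyzes distributed SVRG with additional samples and gives a lower bound for random partitions. [5] avoids the additional samples for least squares, and [6] obtains sharper concentration for linear prediction models.

For nonconvex problems, [7]–[9] assume that the local and global objectives differ by a $\delta$-smooth function. With enough local work, $O(1+\delta\Delta/\varepsilon^2)$ rounds then suffice [8], [9]. At a point chosen independently of the partition, the relevant deviation has order $L/\sqrt m$, but the iterates are not such points. Uniform concentration gives $\delta=\tilde O(L\sqrt{d/m})$ under further regularity assumptions [10], and hence $\tilde O(1+\Gamma\sqrt{d/m})$ rounds. Alternatively, an agent can use each sample only once. A SPIDER stage [11] of $q$ steps consumes $q^2$ samples, so this requires $\Gamma q\lesssim m$ and gives $O(1+\Gamma^2/m)$ rounds.

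Neither approach reaches $\Gamma/\sqrt m$ when many rounds are needed. We show that this rate is attainable, up to logarithms, whenever $d\le\sqrt m$. Our contributions are as follows:

- We propose a method that uses $\tilde O\big(1+\Gamma(1/\sqrt m+d/m)\big)$ rounds for individually smooth losses (Theorem 1). For $d\le\sqrt m$, it removes the factor $\sqrt d$. For $\sqrt m<d<m$, its speed-up $m/d$ is the square of the one given by uniform concentration. For example, when $d=\sqrt m$ and $\Gamma=m$, the two bounds above are about $m^{3/4}$ and $m$, whereas ours is about $m^{1/2}$.
- We prove that $\Omega(\Gamma/\sqrt m)$ rounds are necessary for all randomized methods with $K\ge2$ agents and $Q$ local queries per round, once $d\gtrsim\log\Gamma\cdot\log(\Gamma KmQ)$ (Theorem 2). The standard hard instances [17] have dimension polynomial in $1/\varepsilon$, so a different construction is needed here.
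- Both bounds carry over to the flexible participation rule of [1]. They are multiplied by $T$, and the lower bound holds for the worst admissible schedule.

Several ingredients come from earlier work. Reweighting a sample to match known population averages is survey calibration [12], and updating weights only after a mistake appears in [13]. Description length is used to control adaptivity in [14]. Binary trees of gradient differences appear in [15], and a dyadic splitting of a covariance spectrum appears in [16]. The new step is to give each spectral band its own sample, weights and restart period. Our lower bound uses gated chains and a hiding argument in the manner of [17], [18], and it reuses coordinates much as reversible computation reuses registers [19]. Low-dimensional bounds for a single function were studied in [20], [21].

## II. THE PROPOSED ALGORITHM

Consider the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad N=Km. \tag{1}$$
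This is the consensus problem of [1] without its convex regularizer. Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. The indices are divided uniformly at random into $K$ sets of size $m$, one for each agent. A point is $\varepsilon$-stationary if $\|\nabla f(x)\|\le\varepsilon$.

In one *round*, a server sends a message to each agent. The agent makes at most $Q$ adaptive queries $(i,x)\mapsto(f_i(x),\nabla f_i(x))$ to its own losses and then replies. The losses are accessible only through these queries.

In Sections II and III, we rescale so that $L=\varepsilon=1$ and $\Delta=\Gamma$. Agent 1, called the *leader*, drafts $q$ steps from its own data, and all agents then review the draft. This plan faces three problems:

(1). The errors of $q$ gradient estimates accumulate along a draft.

(2). A $d$-dimensional estimate can reveal about $d$ bits on the leader's sample, whereas a bias in one direction is enough to spoil a later draft.

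(3). The same sample must serve for arbitrarily many drafts.

Let $\eta\in(0,1)$ be the allowed failure probability, and set
$$\lambda=\lceil\log_2(16md(1+\Gamma)/\eta)\rceil,\qquad n=\lfloor m/\lambda^2\rfloor .$$
Let $q=2^\ell$ be the largest power of two with
$$q\le\frac{\min\{\sqrt m,\ m/d\}}{C_0\lambda^7}, \tag{2}$$
where $C_0$ is a large absolute constant. If the right side is below 2, we simply run gradient descent. Otherwise $n\ge m/(2\lambda^2)$, and we let the number of stages $S$ be the smallest power of two with $S\ge40\Gamma/q+2$.

The leader can simulate $m$ independent uniform draws from $\{1,\dots,N\}$. It first orders its data at random. Having used $p$ distinct points, it repeats a uniformly chosen one with probability $p/N$, and otherwise takes the next unused point.

A *channel* is a pair $c=(l,j)$ with $1\le l\le\ell$ and $0\le j\le\lfloor\log_2d\rfloor$. There are fewer than $\lambda^2$ channels. The draws therefore supply independent samples of size $n$, namely $\mathcal S_0$ and one $\mathcal S_c$ for each channel. They are drawn once and never renewed. We write $P$, $P_0$ and $P_c$ for the averages over $\{1,\dots,N\}$, $\mathcal S_0$ and $\mathcal S_c$.

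### A. VARIANCE REDUCTION BY SPECTRAL BANDS

Let $x_0,x_1,\dots$ be the iterates of a draft. Consecutive iterates will be at distance less than one. A dyadic interval $I=[a,b]\subset[0,q]$ has *level* $l$ if $|I|=q2^{-l}$. Define
$$g_I(i)=\frac{\nabla f_i(x_b)-\nabla f_i(x_a)}{|I|},\qquad\text{so that }\|g_I(i)\|\le1 .$$

The leader diagonalizes $P_0[g_Ig_I^\top]$ by a fixed deterministic rule, with the eigenvalues in decreasing order. *Band* $j$ is spanned by the eigenvectors with indices in $[2^j,2^{j+1})$, and $\Pi_{I,j}$ is the orthogonal projection onto it. Since the trace is at most one, band $j$ has dimension at most $2^j$ and eigenvalues at most $2^{-j}$.

Channel $c=(l,j)$ keeps a function $\theta_c$ on $\{1,\dots,N\}$ and gives point $i$ the weight $1-\theta_c(i)$. Only the values on $\mathcal S_c$ are stored. Set
$$\alpha_l=\frac{2^l}{8\lambda^2q}.$$
For an interval $I$ of level $l$, the channel's *answer* is
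$$y_{I,j}=\operatorname{round}\big(\Pi_{I,j}P_c[(1-\theta_c)g_I]\big). \tag{3}$$
Here each coordinate in the eigenbasis of the band is rounded to the nearest multiple of $\alpha_l/\sqrt d$, so the rounding error has norm at most $\alpha_l$.

For $t<q$, the binary expansion of $t$ splits $[0,t]$ into a family $\mathcal I(t)$ of dyadic intervals of distinct levels. The gradient estimate and the step are
$$v_t=\nabla f(x_0)+\sum_{I\in\mathcal I(t)}|I|\sum_jy_{I,j},\qquad x_{t+1}=\operatorname{grid}\Big(x_t-\frac{v_t}{4\|v_t\|}\Big). \tag{4}$$
The map $\operatorname{grid}$ rounds to $(16\sqrt d)^{-1}\mathbb Z^d$, with error at most $1/32$.

### B. SECANT CALIBRATION SCHEME

Ideal weights would satisfy the secant equation $\Pi_{I,j}P_c[(1-\theta_c)g_I]=\Pi_{I,j}Pg_I$. Two full gradients reveal its right side. We call $(I,j)$ a *violation* if
$$e=y_{I,j}-\Pi_{I,j}Pg_I\quad\text{satisfies}\quad\|e\|>2\alpha_l. \tag{5}$$
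The channel then makes the rank-one correction
$$\theta_c\leftarrow\theta_c+\beta_c\varphi,\qquad\varphi(i)=\big\langle e/\|e\|,\ g_I(i)\big\rangle. \tag{6}$$

Channel $c$ answers with at most $r_c=2^{l+j}$ numbers per stage. Let $D$ be the power of two with $d\le D<2d$, and set
$$W_c=\min\{S,\max\{1,D/r_c\}\},\qquad U_c=\Big\lceil\frac{W_c}{2\lambda^2}\Big\rceil,$$
$$\nu_j=4\cdot2^{-j}+\frac{C_1d\lambda}{n},\qquad\beta_c=\min\Big\{\frac1{U_c},\frac{\alpha_l}{\nu_j}\Big\}, \tag{7}$$
where $C_1$ is the absolute constant of Lemma 2. The channel resets $\theta_c$ to zero every $W_c$ stages, and the stages between two resets form a *window*. Channels that reveal more are reset more often.

### C. CalVR

The method is summarized in Algorithm 1.

**Algorithm 1** CalVR

**Input:** $x_0=0$, together with $f(0)$ and $\nabla f(0)$.

**for** $s=0,\dots,S-1$ **do**

1. Set $\theta_c\leftarrow0$ for every channel such that $W_c$ divides $s$.
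2. The leader iterates (4). It stops at the first $t<q$ with $\|v_t\|\le3/4$, or else at $t=q$.
3. The agents compute $f(x_t)$ and $\nabla f(x_t)$. If $\|\nabla f(x_t)\|\le1$, **return** $x_t$.
4. If $t=q$ and $f(x_q)\le f(x_0)-q/20$, set $x_0\leftarrow x_q$ and go to the next stage.
5. If $t=q$, use bisection on $f(x_t)+t/20$ to replace $t$ by an index with $f(x_{t+1})>f(x_t)-1/20$.
6. The agents compute $\nabla f$ at the endpoints of the intervals in $\mathcal I(t)$. The leader finds the first violation, in a fixed order, and applies (6). The point $x_0$ is kept.

**end for**

A stage takes $O(\lambda)$ rounds with $O(d)$ real numbers per message. No agent makes more than $m(q+1)\le2m^{3/2}$ queries in a round.

*Remark:* CalVR keeps the two-stage structure of [1], but it is not an ADMM, and its secant updates act on sample weights instead of a Hessian approximation. Only the leader's data need to be random. The remaining data may be divided arbitrarily.

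## III. CONVERGENCE ANALYSIS

We first show that every stage is useful. This statement is deterministic, and it holds whatever vectors in the bands are used as answers.

*Lemma 1:* Each stage returns a point with $\|\nabla f\|\le1$, or decreases $f(x_0)$ by at least $q/20$, or finds a violation.

*Proof:* See Appendix A.

It remains to count the violations. The next lemma shows that corrections in high bands have small second moments.

*Lemma 2:* There is an absolute constant $C_1$ such that, with probability at least $1-\eta/2$, every function $\varphi$ used in (6) by a channel $c=(l,j)$ satisfies $P_c\varphi^2\le\nu_j$.

*Proof:* See Appendix B.

Define the potential
$$\Phi_c(\theta)=P_c\big[\theta-\theta^2/2\big]-P\theta. \tag{8}$$
A large value means that $\theta$ distinguishes the sample $\mathcal S_c$ from the whole dataset. Each violation raises this value.

*Lemma 3:* On the event of Lemma 2, each update (6) increases $\Phi_c(\theta_c)$ by at least $\beta_c\alpha_l/2$.

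*Proof:* See Appendix C.

On the other hand, $\theta_c$ has a short description. The essential point is that its length is governed by the rate $r_c$ of the channel itself, although other channels reveal far more.

*Lemma 4:* There is an absolute constant $C_2$ such that the following holds with probability at least $1-\eta/2$. For every channel $c$, at every moment when $\max_i|\theta_c(i)|\le1$,
$$\Phi_c(\theta_c)<b_c:=C_2\lambda^3W_cr_c/n. \tag{9}$$

*Proof:* See Appendix D.

Band $j$ reveals $2^j$ numbers per answer, but its corrections have second moment of order $2^{-j}$, apart from the last term of $\nu_j$. These factors cancel when Lemmas 3 and 4 are compared, and this removes the factor $\sqrt d$.

*Lemma 5:* If $C_0$ is large enough, then on the events of Lemmas 2 and 4, every channel $c$ makes fewer than $W_c/(2\lambda^2)$ updates in each window.

*Proof:* See Appendix E.

We can now state the main result in the original units.

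***Theorem 1:*** Let each $f_i$ be $L$-smooth on $\mathbb R^d$, let $f(0)-\inf f\le\Delta$, and let the data be divided uniformly at random into sets of size $m$. With probability at least $1-\eta$, CalVR returns an $\varepsilon$-stationary point within
$$O\Big(\lambda+\lambda^8\Big(\frac1{\sqrt m}+\frac dm\Big)\frac{L\Delta}{\varepsilon^2}\Big) \tag{10}$$
rounds, where $\lambda=\lceil\log_2(16md(1+\Gamma)/\eta)\rceil$. It uses $O(d)$ real numbers per message and at most $2m^{3/2}$ queries per agent per round.

*Proof:* See Appendix F.

## IV. THE STUDY OF OPTIMALITY

We now show that the term $\Gamma/\sqrt m$ is necessary in low dimension. The hard instance contains $M$ secret vectors, called *keys*, which must be found in order. No agent can find the next key from its own data. Only $O(\log M)$ keys matter at any place, so their coordinates can be reused. In this section and its proofs, $C$ denotes an absolute constant that may change between occurrences.

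### A. THE ARRANGEMENT OF THE KEYS

Take a complete binary tree of height $H\ge1$, with leaves at height zero, and add one node above its root. Traverse it depth first, starting and ending at the added node. Number the positions $t=0,\dots,M+1$, where $M=2^{H+2}-3$, and let $h_t$ be the height at position $t$. Set
$$\rho_t=2^{h_t/2},\qquad s_0=0,\qquad s_t=s_{t-1}+\rho_t,$$
with the conventions $s_{-1}=-\rho_0$ and $s_{M+2}=\infty$.

For each node on the path from the top to the current node, record the position of its latest visit. Call the resulting set $\mathcal A_t$. Then
$$\mathcal A_t=(\mathcal A_{t-1}\setminus\mathcal R_t)\cup\{t\}.$$
For a downward step, $\mathcal R_t$ is empty. For an upward step, it consists of $t-1$ and the previous visit to the node being entered. Define
$$\mu_0=0,\qquad\mu_t=\rho_t+\sum_{v\in\mathcal R_t}\mu_v. \tag{11}$$

The variables are a scalar $s$ and four blocks in $\mathbb R^k$ for each height $0,\dots,H$. The keys $t\in\{1,\dots,M\}$ of a given height use its four blocks in cyclic order. Let $z_t$ be the block of key $t$ divided by $\rho_t$.

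Draw all $u_t$ and $\zeta_{t,i}$ independently from $\mathcal N(0,I_k/k)$, and set
$$\xi_{t,i}=u_t+\sqrt m\Big(\zeta_{t,i}-\frac1N\sum_{i'=1}^N\zeta_{t,i'}\Big). \tag{12}$$
The average of $\xi_{t,i}$ over all data is exactly the key $u_t$.

### B. THE HARD INSTANCE

Fix the following smooth functions.

- $\psi$ is nonincreasing, equals 1 on $(-\infty,1]$ and vanishes on $[2,\infty)$.
- $\pi$ is nonincreasing, is constant on $[0,1/2]$, has slope $-1$ on $[1,2]$ and vanishes on $[3,\infty)$.
- $\chi(z)=\phi(\|z\|)z/\|z\|$, where $\phi\le5$ is nondecreasing, is the identity on $[0,4]$ and is constant on $[5,\infty)$.
- For $1\le t\le M$, $w_t:\mathbb R\to[0,1]$ equals 1 on $[s_{t-1},s_t]$ and vanishes outside $[s_{t-2},s_{t+1}]$. It satisfies $|w_t'|\le C/\rho_t$ and $|w_t''|\le C/\rho_t^2$.

For $1\le t\le M$, put $\tau_t=20\|z_t-u_t\|$. Define a gate, a well and a guide by
$$G_t=\psi(\tau_t),\qquad V_t=\rho_t\pi(\tau_t),\qquad E_{t,i}=\rho_t\Big(\tfrac12\|\chi(z_t)\|^2-\langle\xi_{t,i},\chi(z_t)\rangle-23\Big).$$
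Also set $G_0=1$ and $G_{M+1}=V_0=E_{0,i}=0$. Let
$$F_t=(s-s_t)G_t+\sum_{v\in\mathcal A_t}\mu_vG_v .$$
For $s\in[s_{t-1},s_t]$ with $1\le t\le M+1$, define
$$F=(1-b)F_{t-1}+bF_t,\qquad b=1-\psi\big(1+(s-s_{t-1})/\rho_t\big).$$
Extend $F$ by $F_0=s$ for $s\le0$ and by $F_{M+1}=0$ for $s\ge s_{M+1}$. The losses are
$$f_i=\kappa(s-2F)+\sum_{t=1}^Mw_t(s)\big[G_{t-1}E_{t,i}+G_tE_{t-1,i}-V_t-V_{t-1}\big]+\sum_{\text{blocks }X}\frac{(\|X\|-3\rho_X)_+^2}{2\rho_X}. \tag{13}$$
Here $\rho_X=2^{h/2}$ for a block of height $h$, and $\kappa$ is a large absolute constant. We call the terms of the first sum *links*.

*Lemma 6:* Suppose that $\|u_t\|\le2$ and $\|\xi_{t,i}\|\le6\sqrt m$ for all $t,i$. Then each $f_i$ is $C\sqrt m$-smooth, $f(0)-\inf f\le CM$, and $\|\nabla f\|\ge1/20$ wherever $G_M=0$.

*Proof:* See Appendix G.

### C. THE LOWER BOUND

***Theorem 2:*** There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $Q\ge1$, $\Gamma\ge C\sqrt m$ and
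$$d\ge C\log\Gamma\cdot\log(\Gamma NQ). \tag{14}$$
Consider any randomized method with at most $c\Gamma/\sqrt m$ rounds, at most $Q$ queries per agent per round, and messages of any size. There is an instance satisfying the assumptions of Theorem 1 on which it returns an $\varepsilon$-stationary point with probability at most $1/3$.

*Proof:* See Appendix H.

***Corollary 1:*** Under the conditions of Theorem 2, suppose also that $Q\ge2m^{3/2}$ and $d\le\sqrt m$. Then the optimal number of rounds for success probability $2/3$ is $\tilde\Theta(\Gamma/\sqrt m)$. If each agent is only guaranteed to be active, and to reach the server, once in every $T$ iterations, then the optimal number of iterations over worst-case schedules is $\tilde\Theta(T\Gamma/\sqrt m)$.

*Proof:* The first claim combines Theorems 1 and 2. Under the participation rule, a round can be completed in $O(T)$ iterations. The schedule that activates all agents exactly at the multiples of $T$ allows only one round per $T$ iterations. ∎

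## V. CONCLUSION

We have shown that one random local sample can be reused for arbitrarily many stages in smooth nonconvex optimization, with speed-up $\min\{\sqrt m,m/d\}$ up to logarithms. This is optimal, up to logarithms, for dimensions between the threshold (14) and $\sqrt m$. We have not shown that the term $d/m$ is necessary for larger $d$, and using several leaders may improve it. The results concern complexity: the logarithmic factors are large and have not been optimized, and no experiments are reported.

## APPENDIX

### A. PROOF OF LEMMA 1

Call $t<q$ *accurate* if $\|v_t-\nabla f(x_t)\|\le1/4$. If a step is taken from an accurate $t$, then $\|v_t\|>3/4$ and the step has length at most $9/32$. Smoothness gives
$$f(x_{t+1})-f(x_t)\le-\frac{\|v_t\|-1/4}{4}+\frac{\|v_t\|+1/4}{32}+\frac12\Big(\frac9{32}\Big)^2\le-\frac1{20}. \tag{A1}$$

Suppose that the stage does not end in step 3 or 4. If the draft stopped at $t<q$, then $\|v_t\|\le3/4$ and $\|\nabla f(x_t)\|>1$, so $t$ is not accurate. Otherwise $f(x_t)+t/20$ is larger at $t=q$ than at $t=0$. Bisection finds consecutive indices between which it increases, and by (A1) the first of them is not accurate.

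Thus step 6 always receives an inaccurate $t$. By telescoping,
$$v_t-\nabla f(x_t)=\sum_{I\in\mathcal I(t)}\sum_j|I|\big(y_{I,j}-\Pi_{I,j}Pg_I\big).$$
There are fewer than $\lambda^2$ terms. Without a violation, each has norm at most $q2^{-l}\cdot2\alpha_l=1/(4\lambda^2)$, and $t$ would be accurate. ∎

### B. PROOF OF LEMMA 2

All iterates belong to the set $\mathcal X$ of grid points of norm at most $Sq$. Since $Sq\le80\Gamma+4m$, we have $\log|\mathcal X|=O(d\lambda)$.

For $h\in[0,1]$, we have $e^h\le1+2h$ and $e^{-h}\le1-h/2$. Let $h$ be a fixed $[0,1]$-valued function and $\hat P$ the average over $n$ independent draws. By Markov's inequality, with probability at least $1-2e^{-B}$,
$$\hat Ph\le2Ph+B/n,\qquad Ph\le2\hat Ph+2B/n. \tag{B1}$$

Apply (B1) to every sample and to all functions
$$h(i)=\big\langle u,\nabla f_i(x)-\nabla f_i(x')\big\rangle^2/p^2 .$$
Here $x,x'\in\mathcal X$, $p\in\{1,\dots,q\}$, $\|x-x'\|\le p$, and $u$ ranges over a $1/n$-net of the unit sphere with at most $(3n)^d$ points. A union bound with $B=O(d\lambda)$ shows that, with probability at least $1-\eta/2$,
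$$P_ch\le4P_0h+5B/n$$
for all these functions and all $c$. Replacing an arbitrary unit vector by a net point changes $h$ by at most $2/n$. The inequality therefore holds for all unit vectors after adding $10/n$.

In (6), the vector $u=e/\|e\|$ lies in band $j$. Hence $P_0\varphi^2=u^\top P_0[g_Ig_I^\top]u\le2^{-j}$, and the claim follows. ∎

### C. PROOF OF LEMMA 3

The vector $u=e/\|e\|$ lies in band $j$, and the rounding error in (3) is at most $\alpha_l$. Therefore
$$P_c[(1-\theta_c)\varphi]-P\varphi=\big\langle u,\ \Pi_{I,j}P_c[(1-\theta_c)g_I]-\Pi_{I,j}Pg_I\big\rangle\ge\|e\|-\alpha_l>\alpha_l .$$
Expanding (8) and using $\beta_c\nu_j\le\alpha_l$, we obtain
$$\Phi_c(\theta_c+\beta_c\varphi)-\Phi_c(\theta_c)=\beta_c\big(P_c[(1-\theta_c)\varphi]-P\varphi\big)-\frac{\beta_c^2}2P_c\varphi^2\ge\frac{\beta_c\alpha_l}2.\qquad∎$$

### D. PROOF OF LEMMA 4

First fix a function $\theta$ with $|\theta|\le1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $\exp((\theta-\theta^2/2)/2)\le1+\theta/2$. Consequently,
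$$\mathbb E\exp\big(n\Phi_c(\theta)/2\big)\le(1+P\theta/2)^ne^{-nP\theta/2}\le1,$$
and so
$$\Pr\big[\Phi_c(\theta)\ge2B/n\big]\le e^{-B}. \tag{D1}$$

Now fix a channel $c$ and one of its windows. Call a channel $c'$ *slow* if $r_{c'}\le r_c$, and *fast* otherwise. In particular, $c$ is slow. The *record* of the window consists of the point $x_0$ at its start and the list of all rounded coordinates answered by slow channels during it.

*Step 1: the record determines $\theta_c$.* Condition on $\mathcal S_0$ and on the samples of the fast channels. The draws in $\mathcal S_c$ remain independent and uniform.

All window lengths are powers of two and are nonincreasing in the rate. Thus $W_{c'}$ divides $W_c$ for every fast $c'$, and every fast channel is reset at the start of our window. Given the record, we can then replay the window as follows:

- The eigenbases are computed from $\mathcal S_0$ and the iterates.
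- The fast answers are computed from the fast samples and their weights.
- The slow answers are read from the record.
- Steps 3–6, including the functions $\varphi$ on all of $\{1,\dots,N\}$, depend only on these quantities and on the fixed losses.

This replay never uses $\mathcal S_c$. Let $\Theta$ be the set of all functions $\theta_c$ that arise at any moment in the replay of any possible record. Under the conditioning, $\Theta$ is a fixed set. It contains every value actually taken by $\theta_c$ in the window.

*Step 2: counting records.* Since $\beta_{c'}\le1$ and there are at most $S$ updates, we always have $|\theta_{c'}|\le S$. Each recorded coordinate is thus the rounding of a number of magnitude at most $S+1$, with spacing at least $1/(4\lambda^2q\sqrt d)$. It has $e^{O(\lambda)}$ possible values. The slow channels produce at most $\lambda^2W_cr_c$ coordinates in the window.

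If $W_c=S$, the starting point is $0$. Otherwise $W_cr_c\ge D\ge d$, and the starting point has at most $|\mathcal X|=e^{O(\lambda W_cr_c)}$ values. Each record gives at most $S+1$ functions. In both cases,
$$\log|\Theta|=O(\lambda^3W_cr_c).$$

*Step 3: union bound.* Apply (D1) to every $\theta\in\Theta$ with $|\theta|\le1$, taking $B=\log(2\lambda^2S|\Theta|/\eta)=O(\lambda^3W_cr_c)$. There are at most $\lambda^2S$ pairs of a channel and a window. Summing the failure probabilities over them proves the lemma. ∎

### E. PROOF OF LEMMA 5

The constants $C_1$ and $C_2$ do not depend on $C_0\ge1$. Suppose that $c=(l,j)$ makes $U_c$ updates in one window. Immediately afterwards, $|\theta_c|\le U_c\beta_c\le1$, because $|\varphi|\le1$. Since $\Phi_c(0)=0$, Lemmas 3 and 4 give
$$\frac12\min\Big\{\alpha_l,\ \frac{U_c\alpha_l^2}{\nu_j}\Big\}=\frac{U_c\beta_c\alpha_l}2\le\Phi_c(\theta_c)<b_c. \tag{E1}$$

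As $l\ge1$ and $2^j\le d$, we have $W_cr_c\le\max\{r_c,D\}\le2^ld$. By (2) and $n\ge m/(2\lambda^2)$,
$$\frac{b_c}{\alpha_l}\le\frac{8C_2\lambda^5qd}n\le\frac{16C_2}{C_0}.$$
Next, $U_c\ge W_c/(2\lambda^2)$ and $2^j\nu_j\le4+C_1d^2\lambda/n$. Hence
$$\frac{b_c\nu_j}{U_c\alpha_l^2}\le\frac{128C_2\lambda^9q^2}n\Big(4+\frac{C_1d^2\lambda}n\Big)\le\frac{128C_2(8+4C_1)}{C_0^2}.$$
For large $C_0$, both ratios are at most $1/2$, which contradicts (E1). The number of updates is therefore at most $U_c-1<W_c/(2\lambda^2)$. ∎

### F. PROOF OF THEOREM 1

If the right side of (2) is below 2, gradient descent uses $O(1+\Gamma)$ rounds, which is within (10).

Otherwise, work on the events of Lemmas 2 and 4, and suppose that none of the $S$ stages returns a point. By Lemma 1, each stage then decreases $f(x_0)$ by $q/20$ or updates one channel. At most $20\Gamma/q<S/2$ stages are of the first kind. Channel $c$ has $S/W_c$ windows, so Lemma 5 bounds the number of stages of the second kind by
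$$\sum_c\frac S{W_c}\cdot\frac{W_c}{2\lambda^2}<\frac S2 .$$
This is a contradiction. The method therefore returns a point, which step 3 has verified, within $O(\lambda S)=O(\lambda+\lambda\Gamma/q)$ rounds. Substituting (2) gives (10). ∎

### G. PROOF OF LEMMA 6

*Step 1: properties of the arrangement.* By induction in (11), $\mu_t$ is the sum of the step lengths $\rho_v$, $v\ge1$, from the first entry into the current node up to position $t$. Each node is visited at most three times, so
$$\mu_t\le3\sum_{h\le h_t}2^{h_t-h}2^{h/2}\le11\rho_t^2. \tag{G1}$$
Also $\sum_{v\in\mathcal A_t}\mu_v=s_t$. In particular, $s_{M+1}=\mu_{M+1}\le CM$.

Let $e(t)\ge t+1$ be the position with $t\in\mathcal R_{e(t)}$. All terms involving key $t$ vanish for $s\notin[s_{t-2},s_{e(t)+1}]$. If $t'$ is the next key of the same height, then $e(t)\le t'$. Successive keys of one height are at least two positions apart. The next key using the same block therefore has position at least $e(t)+6$. Thus, near any value of $s$, each block is used by at most one key.

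*Step 2: smoothness and gap.* For $s\in[s_{t-1},s_t]$,
$$F=\sum_{v\in\mathcal A_{t-1}\setminus\mathcal R_t}\mu_vG_v+(1-b)\Big[(s-s_{t-1})G_{t-1}+\sum_{v\in\mathcal R_t}\mu_vG_v\Big]+b\,(\mu_t+s-s_t)G_t. \tag{G2}$$
All coefficients of the gates are nonnegative. The pieces join smoothly, since the derivatives of $b$ vanish at the endpoints.

We have $\|\nabla G_v\|\le C/\rho_v$ and $\|\nabla^2G_v\|\le C/\rho_v^2$. The nonconstant terms of the first sum in (G2) act on distinct blocks, so by (G1) that sum has Hessian norm at most $C$. There are at most four other terms. Each has a gate of scale comparable to $\rho_t$. Its coefficient and the first two derivatives of that coefficient are $O(\rho_t^2)$, $O(\rho_t)$ and $O(1)$. Hence $F$ is $C$-smooth.

The value, gradient and Hessian of $E_{t,i}$ are bounded by $C\sqrt m$ times $\rho_t$, $1$ and $1/\rho_t$, respectively. The same bounds hold for $V_t$ without the factor $\sqrt m$. Only a bounded number of links are nonzero at any $s$, and neighboring scales are comparable. The last sum in (13) is 1-smooth. Thus $f_i$ is $C\sqrt m$-smooth.

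The average $f$ is obtained by replacing $E_{t,i}$ with $E_t$, in which $\xi_{t,i}$ becomes $u_t$. Since $\|\chi\|\le5$ and $\|u_t\|\le2$, we have $-C\rho_t\le E_t\le0$. The links therefore contribute a value in $[-CM,0]$ to $f$. They contribute at most an absolute constant $C'$ to $|\partial_sf|$, independently of $\kappa$. We fix $\kappa=C'+1$.

Replacing all gates by 1 in (G2) shows that $F\le s$ on $[0,s_{M+1}]$. Hence $s-2F\ge-s_{M+1}$ everywhere. It follows that $f\ge-CM$, while $f(0)\le0$.

*Step 3: the derivative in $s$.* On $[s_{t-1},s_t]$,
$$\partial_sF=(1-b)G_{t-1}+bG_t+b'\Big[(\mu_t+s-s_t)G_t-(s-s_{t-1})G_{t-1}-\sum_{v\in\mathcal R_t}\mu_vG_v\Big],$$
with $b'\ge0$. If $G_{t-1}=G_t=1$, the bracket equals $\sum_{v\in\mathcal R_t}\mu_v(1-G_v)\ge0$, so $\partial_sF\ge1$. If $G_{t-1}=G_t=0$, then $\partial_sF\le0$. In either case,
$$|\partial_sf|\ge\kappa-C'=1. \tag{G3}$$
The same bound holds for $s\le0$. It also holds for $s\ge s_M$ when $G_M=0$, because $G_{M+1}=0$.

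*Step 4: the remaining cases.* Let $s\in[s_{t-1},s_t]$ with $1\le t\le M$, so that $w_t(s)=1$. Let $v\in\{t-1,t\}$ with $v\ge1$, and let $v'$ be the other index.

By Step 1, the block of $v$ enters $f$ only through $G_v$, $V_v$, $E_v$ and the last sum of (13). The coefficient of $G_v$ is nonpositive, that of $V_v$ is at most $-1$, and that of $E_v$ is at least $G_{v'}$.

If $\|z_v\|\le3$, the last sum has zero gradient in this block, and $E_v=\tfrac{\rho_v}2\|z_v-u_v\|^2+\text{const}$. For $z_v\ne u_v$, the derivative of $f$ in the unit direction of $z_v-u_v$ is then at least
$$G_{v'}\|z_v-u_v\|+20|\pi'(\tau_v)|. \tag{G4}$$

Suppose that $0<G_v<1$. Then $1<\tau_v<2$ and $\|z_v\|\le3$, so (G4) is at least 20.

The only case left is $G_v=0$ and $G_{v'}=1$. If $\|z_v\|\le3$, then (G4) is at least $1/20$. If $\|z_v\|>3$, then $G_v$ and $V_v$ vanish nearby. The derivative in the direction $\hat z=z_v/\|z_v\|$ is then at least
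$$\phi'(\|z_v\|)\big(\phi(\|z_v\|)-\langle u_v,\hat z\rangle\big)+(\|z_v\|-3)\ge1.$$
Indeed, both terms are nonnegative, the first is at least 1 when $\|z_v\|\le4$, and the second is at least 1 otherwise. ∎

### H. PROOF OF THEOREM 2

Take $k=\lceil C\log(2MNQ)\rceil$. A vector with law $\mathcal N(0,I_k/k)$ has norm above 2 with probability at most $e^{-k/2}$. Hence the assumptions of Lemma 6 hold with probability at least $3/4$.

Fix the partition and the random seed of the method, which are independent of the instance. Consider the vectors $\xi_{t,i}$ held by one agent. By (12), their average is $u_t$ plus independent Gaussian noise of covariance $(1-1/K)I_k/k$. Their differences are independent of this average and of $u_t$. Given these vectors, $u_t$ is therefore Gaussian with covariance $\sigma^2I_k/k$, where
$$\sigma^2=\frac{1-1/K}{2-1/K}\ge\frac13 .$$
Without conditioning, the same holds with $\sigma^2=1$. A ball of given radius has the largest Gaussian measure when it is centered at the mean. In both cases, every fixed $z$ thus satisfies
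$$\Pr\big[\|z-u_t\|\le3/20\big]\le\Pr\big[\chi_k^2\le27k/400\big]\le(27e/400)^{k/2}\le2^{-k}. \tag{H1}$$

Run the method for $M-1$ rounds against a modified oracle. In round $p$, this oracle answers with (13) after setting $G_t=V_t=0$ for all $t\ge p$. Its answer for loss $i$ depends only on the variables of the keys $t<p$ and on $\xi_{p,i}$. By induction, each query of an agent in round $p$ is a function of the variables of the keys $t<p$ and of that agent's own vectors $\xi_{p,i}$. The final output is independent of $u_M$.

Say that a *hit* occurs if a query in some round $p$ has $\tau_t\le3$ for some $t\ge p$, or if the output has $\tau_M\le3$. By (H1), a hit has probability at most
$$(KQM^2+1)2^{-k}\le1/4 .$$
Without a hit, all suppressed terms vanish in a neighborhood of every query. The modified run then coincides with the true run, and the output has $G_M=0$.

Conditioned on the assumptions of Lemma 6, the output therefore has gradient norm at least $1/20$ with probability at least $2/3$. By averaging, the same is true for some fixed instance satisfying those assumptions.

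Finally, let $L_0=C\sqrt m$ and $\Delta_0=CM$ be the bounds of Lemma 6, and let $\varepsilon_0=1/40$. The rescaled losses
$$\frac{\varepsilon^2L_0}{\varepsilon_0^2L}\,f_i\Big(\frac{\varepsilon_0L}{\varepsilon L_0}x\Big)$$
are $L$-smooth, and their gradients are multiplied by $\varepsilon/\varepsilon_0$. Their gap is at most $\Delta$ provided that $L_0\Delta_0/\varepsilon_0^2\le\Gamma$. The largest admissible $H$ gives $M-1\ge c\Gamma/\sqrt m$. The dimension is $1+4(H+1)k$, which is at most $d$ by (14), and we pad with unused variables. ∎

## REFERENCES

[1] L. Wu, Y. Wang, and T. Shi, "A flexible stochastic multi-agent ADMM method for large-scale distributed optimization," *IEEE Access*, doi: 10.1109/ACCESS.2021.3120017.

[2] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

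[4] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," 2015, *arXiv:1507.07595*.

[5] O. Shamir, "Without-replacement sampling for stochastic gradient methods: Convergence results and application to distributed optimization," 2016, *arXiv:1603.00570*.

[6] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *Proc. ICML*, 2020.

[7] S. Cen, H. Zhang, Y. Chi, W. Chen, and T.-Y. Liu, "Convergence of distributed stochastic variance reduced methods without sampling extra data," 2019, *arXiv:1905.12648*.

[8] T. Murata and T. Suzuki, "Bias-variance reduced local SGD for less heterogeneous federated learning," in *Proc. ICML*, 2021.

[9] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *Proc. NeurIPS*, 2022.

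[10] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, vol. 46, 2018.

[11] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[12] J.-C. Deville and C.-E. Särndal, "Calibration estimators in survey sampling," *J. Amer. Stat. Assoc.*, vol. 87, 1992.

[13] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[14] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. NeurIPS*, 2015.

[15] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," in *Proc. ICML*, 2021.

[16] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

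[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[18] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[19] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Comput.*, vol. 18, 1989.

[20] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

[21] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *Proc. COLT*, 2020.
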